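# Minimax Regret of Combinatorial Linear Semi-Bandits via Arm-Wise Randomization and LP Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *combinatorial linear semi-bandits (CLS)*, a learner plays a feasible set of at most $k$ arms in each of $T$ rounds, and mean rewards are linear in $d$-dimensional features. The best general regret bound, $\tilde O(d\sqrt{kT}+dk)$, is vacuous for $T\le d$, although such short horizons are what motivated arm-wise randomization. We show that when the features are fixed, or come from independently sampled users, the term $dk$ can be replaced by the size $m$ of an optimal *dual* solution of the offline problem. An arm-wise randomized UCB algorithm with one optimization per round has regret $\tilde O(\sqrt{dkT}+\min\{m,dk\})$, and a matching lower bound holds for every $m\ge 2k$. This gives $\tilde O(\sqrt{dkT}+k)$ for assignments, matchings and matroid intersections. When the arms have i.i.d. features, the same algorithm achieves $\tilde O(\sqrt{dkT}+k)$ under *every* combinatorial constraint.

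## I. Introduction

Linear bandits let a learner generalize across arms through their features. Combinatorial semi-bandits let it play and observe many arms at once. The CLS problem [2], [3] combines the two. A typical application is a marketing campaign that assigns promotions to many customers in each of a few rounds.

Takemura and Ito [1] identified a difficulty in this regime. When the features form large clusters, standard algorithms spend a whole round on one cluster, and the campaign may end before a good cluster is tried. They proposed *arm-wise randomization*, which perturbs every arm's score independently, and found that it helps in experiments. Their regret bounds, however, show no benefit from it.

Later work [4] proved the bound $\tilde O(d\sqrt{kT}+dk)$, which is optimal for adversarial features. Its *burn-in* term $dk$ allows $d$ entire rounds to be lost. The question behind [1] therefore remains: if the population of arms is stable, can randomization save those rounds?

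The answer must depend on the constraint. If each feasible set lies in a single cluster, no algorithm can explore two clusters at once. We show that LP duality measures this obstruction. The contributions are as follows.

1. We give a variant of the perturbed C²UCB algorithm of [1] with regret $\tilde O(\sqrt{dkT}+\min\{m,dk\})$. Here $m$ is, roughly, the number of dual variables needed to certify an optimal solution. The algorithm neither knows $m$ nor computes a dual solution.
2. We prove that this rate is minimax optimal up to logarithmic factors.
3. For i.i.d. arm features, we obtain $\tilde O(\sqrt{dkT}+k)$ with no assumption on the constraint.
4. We show that the form of the perturbation matters. C²UCB, its uniformly perturbed version, and both Thompson sampling (TS) algorithms of [1] fail to attain these rates.

| Constraint | Regret proved here, up to logarithmic factors |
|---|---|
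| Assignments, matchings, perfect matchings | $\sqrt{dkT}+k$ |
| Intersections of two matroids, arborescences | $\sqrt{dkT}+k$ |
| One promotion per user, with $O(1)$ budgets | $\sqrt{dkT}+k$ |
| Paths in an acyclic network with $p$ nodes | $\sqrt{dkT}+\min\{p,dk\}$ |
| Any constraint, with i.i.d. arm features | $\sqrt{dkT}+k$ |

## II. Related Work

Qin, Chen, and Zhu [2] introduced C²UCB. Wen, Kveton, and Ashkan [3] studied CLS with fixed features, including paths and matchings. Takemura et al. [4] obtained the bound quoted above. Their $\Omega(dk)$ instance keeps introducing new feature directions, and their $\Omega(d\sqrt{kT})$ instance has exponentially many arms. Qin and Zhang [5] allow general reward classes, with regret polynomial in the number of arms.

Batched linear bandits are the special case in which the $k$ choices of a round do not constrain each other. For arbitrary contexts, the bounds of [6], [7] contain the term $dk$. Exploration by optimal design gives sharp batch–regret trade-offs for stochastic contexts [8], [10], and a dimension-free delay penalty for a fixed action set [11]. Those methods draw the choices of a batch separately from a design, which a matching or path constraint does not permit. To our knowledge, no earlier bound removes the term $dk$ under such constraints.

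Several ingredients of our proof have precedents.

- Bounding the number of constraints violated by the solution of a sampled LP goes back to Clarkson [12]. Counting dual solutions is used for stochastic packing by Maehara and Yamaguchi [13], and for streaming matching by Assadi [14].
- The stability of exponential tails under shifts underlies Follow the Perturbed Leader [15].
- Exploring with confidence widths that do not depend on rewards appears in [8]–[10]. Our induction over epochs follows Simchi-Levi and Xu [16].
- Our compression step uses online row sampling [17]. Subsampling is used in [18] to control the complexity of bonus functions.

The main new step shows that perturbed *integral* optima explore at a total cost governed by the dual (Lemmas 6–8), even though the widths are chosen adaptively (Lemma 10).

## III. Combinatorial Linear Semi-bandit

### A. Problem Setting

There are $N\ge k$ arms and a known nonempty family $\mathcal S$ of *super arms* $I\subseteq[N]$ with $|I|\le k$. For $c\in\mathbb R^N$, write
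$$c(I)=\sum_{i\in I}c(i),\qquad v(c)=\max_{I\in\mathcal S}c(I).$$
In round $t$, the learner sees features $x_t(i)\in\mathbb R^d$ and plays $I_t\in\mathcal S$. For $i\in I_t$, it observes $r_t(i)=\mu_t(i)+\eta_t(i)$, where $\mu_t(i)=\theta^{*\top}x_t(i)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(v(\mu_t)-\mu_t(I_t)\big).$$

### B. Assumptions on Rewards and Features

We assume $\|x_t(i)\|_2\le1$, $|\mu_t(i)|\le 1$, and $\|\theta^*\|_2\le S$ for a known $S\ge1$. Given everything that precedes them, the noises of a round are independent and 1-sub-Gaussian.

We also assume that the features are **$\kappa$-local** for some $\kappa\ge1$. This means that $x_t(i)=\phi_i(Z_t)$, where:

- $Z_t$ is a vector of independent random elements, drawn in each round from the same unknown law, independently of the past;
- each $\phi_i$ depends on at most $\kappa$ coordinates of $Z_t$;
- in each super arm, at most $\kappa$ arms depend on any one coordinate.

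Arbitrary fixed features are 1-local, as are independent features. The promotion problem of [1] is 1-local when users are sampled independently: its arms are user–promotion pairs, and a user receives at most one promotion. Matchings between sampled agents, with features depending on both endpoints, are 2-local. No cluster or eigenvalue condition is imposed.

Throughout, $\ell=\ln(3dNTS)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ell$.

### C. Dual Size of a Constraint

**Definition 1.** The family $\mathcal S$ has *$(m,\gamma)$-duals* if there are at most $(N+1)^m$ linear subspaces of $\mathbb R^N$, each of dimension at most $m$, with the following property. For every $c\in\mathbb R^N$, one of them contains a vector $y=y[c]$ such that
$$y\ge c\ \text{ coordinatewise},\qquad v(y)\le v(c)+\gamma\|c\|_\infty .$$

The number $y(i)$ is the price that a dual solution charges to arm $i$, and $\gamma$ is an additive integrality gap. Every family has $(N,0)$-duals.

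## IV. Motivating Examples

### A. Stagnation of Existing Algorithms in Clustered Cases

The perturbed C²UCB of [1] scores an arm by $\hat\theta_t^\top x+(1+\tilde c)\alpha_t\|x\|_{V_{t-1}^{-1}}$. Here $\hat\theta_t$ is the ridge estimate, $V_{t-1}$ is the regularized design matrix, and $\tilde c$ is uniform on $[0,c]$, independently for each arm. Taking $c=0$ gives C²UCB. Round-wise TS scores all arms with one sample from $\mathcal N(\hat\theta_t,v_t^2V_{t-1}^{-1})$, whereas arm-wise TS draws a separate sample for each arm.

**Proposition 1.**

(a) Let $d\ge2$ and $N=16d^3k$, and let $\mathcal S$ consist of all $k$-sets. For any parameters, each of C²UCB, perturbed C²UCB and round-wise TS has $R(T)\ge k\min\{T,d\}/8$ on some noiseless instance with fixed features.

(b) For large $k$, there is an instance with fixed features, $d=1$, $N=2k$ and $T=k^2$ on which arm-wise TS, with $\lambda=1$ and the $v_t$ prescribed in [1], loses at least $(T-1)\sqrt k$ with probability at least $0.01$.

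Part (b) shows that Theorem 1 of [1], which would give $\tilde O(k^2)$ here, does not hold for general constraints. Independent two-sided perturbations cancel inside a super arm. Part (a) shows that a uniform perturbation is too weak, because the top scores of a large cluster are almost deterministic. These observations suggest a one-sided perturbation with an exponential tail.

### B. Constraints in Applications

**Proposition 2.**

(a) Suppose that the convex hull of $\mathcal S$ is $\{z\in[0,1]^N:Az\le\beta\}$, and that the rows of $A$ tight at any one super arm have rank at most $r$. Then $\mathcal S$ has $(k+r,0)$-duals.

(b) The common independent sets of two matroids of rank at most $k$ have $(2k+2,0)$-duals.

(c) The matchings of a graph with matching number at most $k$ have $(O(k),0)$-duals.

(d) If $\mathcal S$ has $(m,0)$-duals, then its members of maximum cardinality have $(m+1,0)$-duals.

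(e) Partition the arms into groups. The sets of at most $k$ arms that use at most one arm per group and satisfy $r$ nonnegative budget constraints have $(k+r+1,r+1)$-duals.

Part (a) covers bipartite assignments with positive integer capacities or quotas, including the promotion problem, with $r\le2k$. It also covers source–sink paths in an acyclic network with $p$ nodes, with $r\le p$. Part (d) adds perfect matchings, common bases and arborescences.

## V. Proposed Algorithm

Set $L=\lceil\log_2(N+1)\rceil$, $\lambda=S^{-2}$ and $\alpha=1+\sqrt{2\ln(2NT)}$. Let $\mathcal G$ be the distribution on $\{0,\dots,L\}$ with $P(\xi\ge j)=2^{-j}$ for $0\le j\le L$.

> **Algorithm 1: Geometrically perturbed C²UCB**
>
> Set $\hat\theta_1=0$. For epochs $j=1,2,\dots$:
>
> 1. Let $a_j(x)$ be $\hat\theta_j^\top x$ clipped to $[-1,1]$. Set $V\gets\lambda I$ and $b\gets0$.
> 2. In each of the next $2^{j-1}$ rounds $t$:
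>    - Define the width $w_t(x)=\min\{1,\alpha\|x\|_{V^{-1}}\}$.
>    - For each arm, draw $\xi_t(i)\sim\mathcal G$ independently and set
>    $$\hat r_t(i)=a_j(x_t(i))+16\,(1+\xi_t(i))\,w_t(x_t(i)).$$
>    - Play $I_t\in\arg\max_{I\in\mathcal S}\hat r_t(I)$, breaking ties by a fixed order.
>    - Add $\sum_{i\in I_t}x_t(i)x_t(i)^\top$ to $V$, and $\sum_{i\in I_t}r_t(i)x_t(i)$ to $b$.
> 3. Set $\hat\theta_{j+1}=V^{-1}b$.

There are two main changes from [1]. First, the estimate is frozen during an epoch. The epoch's design then does not depend on its rewards, so $\alpha$ needs no factor $\sqrt d$.

Second, the perturbation is geometric. To see its effect, fix dual prices for one draw of the scores. In a fresh draw, only $\tilde O(m)$ arms exceed their prices on average. By the geometric tail, this remains true if every score is raised by one more width. Until the optimal value drops appreciably, the cost of exploring can be charged to the decrease in the widths of these arms. Each width decreases by at most 1 in total, so the charge is $\tilde O(m)$, however many clusters there are.

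## VI. Regret Analysis

All proofs are in the Appendix.

**Theorem 1 (Regret bound for constraints with small duals).** Suppose that the features are $\kappa$-local and that $\mathcal S$ has $(m,\gamma)$-duals, where $m\ge k$. Then Algorithm 1 satisfies
$$R(T)=O\Big(\ell^6\Big[(\kappa+\sqrt\gamma)\sqrt{dkT}+\min\{m,dk\}\Big]\Big).$$

**Theorem 2 (Regret bound for i.i.d. arms).** Suppose that the $x_t(i)$ are i.i.d. over both $t$ and $i$, with an arbitrary law. For every family $\mathcal S$, Algorithm 1 satisfies
$$R(T)=O\big(\ell^6\big[\sqrt{dkT}+k\big]\big).$$

**Theorem 3 (Lower bound).** Let $d\ge2$ and $m\ge2k$. For every algorithm and every $T$, there is an instance with fixed features, $N\le dk$, $S=\sqrt d$ and $(m,0)$-duals on which
$$R(T)=\Omega\Big(\min\big\{kT,\ \sqrt{dkT}+\min\{m,dk\}\big\}\Big).$$

The regret never exceeds $2kT$. Theorems 1 and 3 therefore determine the minimax regret over families with $(m,0)$-duals, for constant $\kappa$ and up to logarithmic factors. For assignments and matchings with $k\ge d$, the average regret per chosen arm becomes small after polylogarithmically many rounds. The bound of [4] requires more than $d$ rounds.

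Locality cannot be dropped. Suppose that any $k$ of $2k$ arms may be played. In each round, draw one uniform index $J\in[d]$, and give $k$ arms the feature $e_J$ and the others $-e_J$. For uniform $\theta^*\in\{\pm1\}^d$, each new value of $J$ costs $k$ in expectation. The regret is thus $\Omega(k\min\{T,d\})$, although the rounds are i.i.d.

The results concern expected regret and assume exact offline optimization. Theorem 3 is a worst case over families with a given $m$, so a particular family may be easier. We have not optimized the dependence on $\ell$, $\kappa$ or $\gamma$, and we report no experiments.

## References

[1] K. Takemura and S. Ito, "An arm-wise randomization approach to combinatorial linear semi-bandits," ICDM, 2019. arXiv:1909.02251.

[2] L. Qin, S. Chen, and X. Zhu, "Contextual combinatorial bandit and its application on diversified online recommendation," SDM, 2014.

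[3] Z. Wen, B. Kveton, and A. Ashkan, "Efficient learning in large-scale combinatorial semi-bandits," ICML, 2015.

[4] K. Takemura et al., "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," AAAI, 2021.

[5] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," arXiv:2607.13686.

[6] Y. Han et al., "Sequential batch learning in finite-action linear contextual bandits," arXiv:2004.06321.

[7] J. Chan et al., "Parallelizing contextual bandits," arXiv:2105.10590.

[8] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," STOC, 2021.

[9] A. Zanette, K. Dong, J. Lee, and E. Brunskill, "Design of experiments for stochastic contextual linear bandits," NeurIPS, 2021.

[10] Z. Zhang, X. Ji, and Y. Zhou, "Almost optimal batch-regret tradeoff for batch linear contextual bandits," arXiv:2110.08057.

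[11] O. Schlisselberg, M. Zhang, and Y. Mansour, "Near-optimal stochastic linear bandits with delay," arXiv:2606.16656.

[12] K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," J. ACM, 1995.

[13] T. Maehara and Y. Yamaguchi, "Stochastic packing integer programs with few queries," SODA, 2018. arXiv:1707.04020.

[14] S. Assadi, "A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weight) matching," SOSA, 2024.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," J. Comput. Syst. Sci., 2005.

[16] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," Math. Oper. Res., 2022.

[17] M. Cohen, C. Musco, and J. Pachocki, "Online row sampling," APPROX, 2016.

[18] R. Wang, R. Salakhutdinov, and L. Yang, "Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension," NeurIPS, 2020.

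[19] R. Wenocur and R. Dudley, "Some special Vapnik–Chervonenkis classes," Discrete Math., 1981.

[20] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," Publ. Math. IHÉS, 1995.

[21] J. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[22] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

## Appendix

### A. Preliminary

#### 1) Definitions

Put $\Lambda=L+1$ and $\varepsilon=1/(6\Lambda)$. Then $2\le\Lambda=O(\ell)$, and $\xi\sim\mathcal G$ satisfies $1+\xi\le\Lambda$. For every integer $j$, we have $P(\xi\ge j-1)\le2P(\xi\ge j)+2^{-L}$. Hence, for all real $a,y$ and all $w\ge0$,
$$P\big(a+(2+\xi)w>y\big)\le2P\big(a+(1+\xi)w>y\big)+2^{-L}.\tag{1}$$

Fix a function $a:\mathbb R^d\to[-1,1]$. A *schedule* is a sequence of functions $w_1\ge\dots\ge w_{n+1}$ from $\mathbb R^d$ to $[0,1]$, where $n\le T$.

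Let $(Z,\xi)$ have the law of $(Z_t,\xi_t)$. Given $Z$, we identify a function $f$ on $\mathbb R^d$ with the vector $(f(\phi_i(Z)))_{i\in[N]}$. With products taken coordinatewise, define
$$c_t=a+(1+\xi)w_t,\qquad c_t^+=c_t+w_t-\Lambda w_{t+1},$$
$$Y_t^w(Z,\xi)=v(c_t^+)-v(c_t)-\varepsilon\big(v(c_t)-v(a)\big).$$

Appendix B bounds $\sum_t\mathbb EY_t^w$ for deterministic schedules. Appendix C shows that this sum controls the widths of the played arms, and handles the algorithm's random schedule.

#### 2) Known Results

**Lemma 1** ([19] and Sauer's lemma). Fix $u\in\mathbb R^N$. As $y$ ranges over a subspace of dimension at most $m$, the set $\{i:u(i)>y(i)\}$ takes at most $(N+1)^m$ values.

**Lemma 2** (a standard form of the convex distance inequality [20]). Let $f$ be a function of independent random elements. Suppose that for each $z$ there are weights $\omega_g\ge0$ with $\sum_g\omega_g^2\le\sigma^2$ such that
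$$f(z)\le f(z')+\sum_g\omega_g\mathbf 1\{z_g\ne z'_g\}\quad\text{for all }z'.$$
Then $f-\mathbb Ef$ is $O(\sigma)$-sub-Gaussian.

**Lemma 3** (matrix Chernoff bound [21]). Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le1/\rho$ and $\sum_j\mathbb EX_j=I$. For $0<\delta<1$,
$$P\Big(\Big\|\sum_jX_j-I\Big\|>\delta\Big)\le2de^{-\rho\delta^2/3}.$$

**Lemma 4** ([22, Theorem 15.2]). Let $q\ge2$ and $n\ge q-1$. Every algorithm for $q$-armed bandits with unit Gaussian noise has regret at least $\sqrt{(q-1)n}/27$ after $n$ pulls, for some mean vector in $[0,1]^q$.

### B. Lemmas for a Deterministic Schedule

**Lemma 5.** Let $\mathcal S$ have $(m,\gamma)$-duals. Let $c$ have independent, finitely supported coordinates, and let $c'$ be an independent copy. Then
$$\mathbb E\,\big|\{i:c(i)>y[c'](i)\}\big|\le2mL+1 .$$

*Proof.* Call this set $F$. Since $y[c']\ge c'$, we have $F=\{i:\max(c(i),c'(i))>y[c'](i)\}$, and $c(i)>c'(i)$ for every $i\in F$.

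Condition on the unordered pairs $\{c(i),c'(i)\}$. By Lemma 1, $F$ belongs to a fixed collection of at most $(N+1)^{2m}\le2^{2mL}$ sets. For a fixed set of size at least $s$, the probability that $c>c'$ throughout it is at most $2^{-s}$. Thus $P(|F|\ge s)\le\min\{1,2^{2mL-s}\}$. Summing over $s\ge1$ proves the claim. ∎

**Lemma 6.** Let $\mathcal S$ have $(m,\gamma)$-duals. For every schedule, every value of $Z$, and all $s\le s'\le n$,
$$\sum_{t=s}^{s'}\mathbb E_\xi\big[v(c_t^+)-v(c_s)\big]\le4m\Lambda^2+2\gamma\Lambda(s'-s+1).$$

*Proof.* Keep $Z$ fixed. Let $c'$ be an independent copy of $c_s$, and put $y=y[c']$. Since $\|c'\|_\infty\le2\Lambda$,
$$\mathbb Ev(y)\le\mathbb Ev(c_s)+2\gamma\Lambda .$$
Let $F=\{i:c_s(i)+w_s(i)>y(i)\}$. Applying (1) conditionally on $y$, and then Lemma 5, gives
$$\mathbb E|F|\le2(2mL+1)+N2^{-L}\le4m\Lambda .$$

Let $t\ge s$. Because $c_t^+\le c_s+w_s$, we have $c_t^+(i)\le y(i)$ for $i\notin F$. Because $y\ge c'\ge a+w_t$, we also have, in every coordinate,
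$$c_t^+-y\le(1+\xi)w_t-\Lambda w_{t+1}\le\Lambda(w_t-w_{t+1}).$$
Therefore
$$v(c_t^+)\le v(y)+\Lambda\sum_{i\in F}\big(w_t(i)-w_{t+1}(i)\big).$$
Summed over $t$, the last term telescopes to at most $\Lambda|F|$. Taking expectations finishes the proof. ∎

**Lemma 7.** Let the arms have i.i.d. features, and let $\mathcal S$ be arbitrary. For every schedule and all $s\le s'\le n$,
$$\sum_{t=s}^{s'}\mathbb E_{Z,\xi}\big[v(c_t^+)-v(c_s)\big]\le6k\Lambda .$$

*Proof.* Put $\delta_t=w_t-w_{t+1}$ and $h_t=c_s+\delta_t$. For $t\ge s$, we have $h_t\ge c_t^+$ and $h_t\ge c_s$. Each of $c_s$ and $h_t$ has i.i.d. coordinates. Let $Q\le Q_t$ be their nonincreasing quantile functions on $(0,1]$. For $U$ uniform on $(0,1]^N$, the vectors $Q(U)$ and $Q_t(U)$ have the laws of $c_s$ and $h_t$.

Let $J$ be the first maximizer for $Q_t(U)$ in a fixed order on $\mathcal S$. Define $\pi_t(u)=\sum_iP(i\in J\mid U_i=u)$. Evaluating both vectors on $J$ gives
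$$\mathbb E[v(h_t)-v(c_s)]\le\int_0^1\pi_t(u)\big(Q_t(u)-Q(u)\big)\,du.\tag{2}$$

Raising the score of an arm in $J$ leaves $J$ unchanged, so $\pi_t$ is nonincreasing. Also $\int\pi_t\le k$ and $\pi_t\le N\le2^L$. Hence
$$\pi_t(u)\le\min\{2^L,k/u\}\le\sum_{j=0}^L2k\,2^j\,\mathbf 1\{u\le2^{-j}\}.\tag{3}$$

Fix $p=2^{-j}$ with $0\le j\le L$, and let $\tau=Q(p)$. For the rest of the proof, $c_s$, $h_t$, $w_s$ and $\delta_t$ denote their first coordinates. We have $P(c_s>\tau)\le p$, and
$$\int_0^pQ=p\tau+\mathbb E(c_s-\tau)_+,\qquad\int_0^pQ_t\le p\tau+\mathbb E(h_t-\tau)_+ .$$
Moreover, $(h_t-\tau)_+-(c_s-\tau)_+\le\delta_t\mathbf 1\{c_s+w_s>\tau\}$ and $\sum_t\delta_t\le1$. By (1),
$$\sum_{t=s}^{s'}\int_0^p(Q_t-Q)\le P(c_s+w_s>\tau)\le2p+2^{-L}\le3p .$$
Insert (3) into (2) and sum over $t$. Each of the $\Lambda$ values of $j$ contributes at most $6k$. ∎

**Lemma 8.** Every deterministic schedule satisfies $\sum_{t=1}^n\mathbb EY_t^w\le H$, where

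- $H=O(\ell^4m+\ell\gamma n)$ if $\mathcal S$ has $(m,\gamma)$-duals;
- $H=O(\ell^3k)$ if the arms have i.i.d. features.

*Proof.* In the first case, we argue conditionally on $Z$ and average at the end. In the second, all expectations include $Z$.

The numbers $G_t=\mathbb E[v(c_t)-v(a)]$ are nonincreasing and lie in $[0,k\Lambda]$. Split $[n]$ greedily into intervals. An interval starting at $s$ continues as long as $G_s\le(1+\varepsilon)G_t+1/n$.

From one starting point to the next, $G$ falls by a factor of at least $1+\varepsilon$. It exceeds $1/n$ at every starting point except possibly the last. So the number of intervals is at most $2+\ln(kn\Lambda)/\ln(1+\varepsilon)=O(\ell^2)$.

For $t$ in the interval starting at $s$,
$$\mathbb EY_t^w=\mathbb E[v(c_t^+)-v(c_s)]+G_s-(1+\varepsilon)G_t\le\mathbb E[v(c_t^+)-v(c_s)]+\frac1n .$$
Now apply Lemma 6 or Lemma 7 to each interval. ∎

### C. Lemmas for Bounding the Widths

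Consider at most $kn$ vectors $z_1,z_2,\dots$ of norm at most 1. Put $M_r=\lambda I+\sum_{j\le r}z_jz_j^\top$ and $\tau_j=z_j^\top M_j^{-1}z_j$. Since $\tau_j=1-\det M_{j-1}/\det M_j$,
$$\sum_j\tau_j\le\sum_j\ln\frac{\det M_j}{\det M_{j-1}}\le d\ln(1+knS^2)=O(d\ell).\tag{4}$$

The next lemma is a form of online row sampling [17]. We include a proof because we need bounded integer weights.

**Lemma 9.** There are integers $\nu_j\in[0,kn]$, at most $D=O(d\ell^4)$ of them nonzero, such that for every $r$,
$$(1-\varepsilon/2)M_r\preceq\lambda I+\sum_{j\le r}\nu_jz_jz_j^\top\preceq(1+\varepsilon/2)M_r .$$

*Proof.* Set
$$\rho=12\varepsilon^{-2}\ln(8dkn),\qquad p_j=\min\{1,\max\{\rho\tau_j,1/(kn)\}\},\qquad u_j=\lfloor1/p_j\rfloor .$$
Independently, let $\nu_j=u_j$ with probability $1/u_j\le2p_j$, and let $\nu_j=0$ otherwise.

Fix $r$ and conjugate the middle expression by $M_r^{-1/2}$. Its mean becomes $I$. A term with $u_j\ge2$ has norm at most $u_j\tau_j\le1/\rho$. The other terms, including the regularizer, are deterministic and can be split into pieces of norm at most $1/\rho$. By Lemma 3 and a union bound over $r$, all the inequalities hold with probability at least $3/4$.

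By Markov's inequality, with probability at least $1/2$, at most $4(\rho\sum_j\tau_j+1)$ weights are nonzero. This is $O(d\ell^4)$ by (4). Both events therefore hold for some outcome. ∎

Now fix an epoch $j$ of length $n\le T$, and condition on the earlier epochs. Number its rounds $1,\dots,n$, and take $a=a_j/16$. Let $V_t$ be the matrix after round $t$. The algorithm's widths $w_t(x)=\min\{1,\alpha\|x\|_{V_{t-1}^{-1}}\}$ form a random schedule, and $I_t$ maximizes $c_t$ evaluated at $(Z_t,\xi_t)$. Evaluating at $Z_t$, write
$$W_t=w_t(I_t),\qquad W_t'=w_{t+1}(I_t).$$

**Lemma 10.** Under the assumptions of Theorem 1,
$$\mathbb E\sum_{t=1}^nW_t\le B,\qquad B=O\Big(\ell^4\Big[(\kappa+\sqrt\gamma)\sqrt{dkT}+\min\{m,dk\}\Big]\Big).$$
Under the assumptions of Theorem 2, the same bound holds with $(\kappa,\gamma,m)$ replaced by $(1,0,k)$.

*Proof.* **Step 1: elementary bounds.** List the played features in order as $z_1,z_2,\dots$. If $z_r$ is played in round $t$, then $V_t\succeq M_r$. By (4) and the Cauchy–Schwarz inequality,
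$$\sum_tW_t'\le\alpha\sqrt{kn\textstyle\sum_r\tau_r}=O(\ell\sqrt{dkn}).\tag{5}$$
By (4), only $O(d\ell)$ rounds have $\det V_t>2\det V_{t-1}$. In every other round, $V_t\preceq2V_{t-1}$, and so $W_t\le\sqrt2W_t'$. Since $W_t\le k$,
$$\sum_tW_t\le\min\big\{kn,\ O(\ell\sqrt{dkn}+\ell dk)\big\}.\tag{6}$$

**Step 2: compressing the schedule.** Let $\mathcal K$ be the set of maps $K:[n]\times[N]\to\{0,\dots,kn\}$ with at most $D$ nonzero values. Then $\ln|\mathcal K|=O(d\ell^5)$. Each $K$ defines a schedule $w^K$ by using, in place of $V_t$, the matrix
$$V_t^K=\frac1{1-\varepsilon/2}\Big(\lambda I+\sum_{s\le t}\sum_{i}K(s,i)\,x_s(i)x_s(i)^\top\Big).$$
By Lemma 9, on every sample path some $K$ satisfies $V_t\preceq V_t^K\preceq(1+\varepsilon)^2V_t$ for all $t$. For this $K$, we have $w_t^K\le w_t\le(1+\varepsilon)w_t^K$.

Let $\tilde c_t$ and $\tilde c_t^+$ be the score vectors of this schedule at $(Z_t,\xi_t)$. Then
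$$v(\tilde c_t)\le v(c_t)=c_t(I_t)\le v(a)+\Lambda W_t,$$
$$v(\tilde c_t^+)\ge\tilde c_t^+(I_t)\ge c_t(I_t)-\varepsilon\Lambda W_t+(1-\varepsilon)W_t-\Lambda W_t'.$$
Since $1-\varepsilon-2\varepsilon\Lambda\ge1/2$, these inequalities give
$$Y_t^{w^K}(Z_t,\xi_t)\ge\tfrac12W_t-\Lambda W_t'.\tag{7}$$

**Step 3: decoupling.** Now fix any $K\in\mathcal K$. The schedule $w^K$ depends only on a fixed set of at most $\kappa D$ coordinates of $(Z_1,\dots,Z_n)$. Replace those coordinates by independent copies to obtain $(Z_1^K,\dots,Z_n^K)$. Keeping $w^K$ as it was, put
$$X_K=\sum_tY_t^{w^K}(Z_t^K,\xi_t).$$
All three vectors appearing in $Y$ have entries bounded by $2\Lambda$ in absolute value. By locality, replacing one coordinate changes each of their optimal values by at most $4\Lambda\kappa$. Hence
$$\sum_tY_t^{w^K}(Z_t,\xi_t)\le X_K+12\Lambda\kappa^2D.\tag{8}$$
Given $w^K$, the pairs $(Z_t^K,\xi_t)$ are i.i.d. with the law of $(Z,\xi)$. Lemma 8 therefore gives $\mathbb E[X_K\mid w^K]\le H$.

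**Step 4: concentration.** Fix the schedule, and view any one of the three optimal values as a function of $(Z,\xi)$. Let $I$ attain it. Give coordinate $g$ of $Z$ the weight $4\Lambda n_g$, where $n_g$ counts the arms of $I$ that depend on $g$. Give $\xi(i)$ the weight $4\Lambda\mathbf 1\{i\in I\}$.

These weights satisfy the hypothesis of Lemma 2, because $I$ remains feasible at every other point. Since $n_g\le\kappa$ and $\sum_gn_g\le\kappa k$, their squares sum to at most $32\Lambda^2\kappa^2k$.

Thus, given $w^K$, the centered $X_K$ is $O(\Lambda\kappa\sqrt{kn})$-sub-Gaussian. For $u>0$, it follows that
$$\mathbb Ee^{u(X_K-H)}\le e^{O(u^2\Lambda^2\kappa^2kn)}.$$
Summing over $K$, applying Jensen's inequality and optimizing $u$, we obtain
$$\mathbb E\max_{K}X_K\le H+O\big(\Lambda\kappa\sqrt{kn\ln|\mathcal K|}\big).\tag{9}$$

**Step 5: conclusion.** By (5) and (7)–(9),
$$\mathbb E\sum_tW_t=O\big(H+\ell^4\kappa\sqrt{dkn}+\ell^5\kappa^2d\big).$$
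Take the minimum of this bound and (6). The three additive terms can then be replaced by
$$\min\{\ell^5\kappa^2d,\,kn\}\le\ell^{5/2}\kappa\sqrt{dkn},$$
$$\min\{\ell\gamma n,\,\ell dk\}\le\ell\sqrt{\gamma dkn},\qquad\min\{\ell^4m,\,\ell dk\}\le\ell^4\min\{m,dk\}.$$
This proves the first claim. The second follows in the same way, since i.i.d. features are 1-local and give $H=O(\ell^3k)$. ∎

### D. Proof of Theorems 1 and 2

Each round has nonnegative regret, so we may complete the last epoch. There are $O(\ell)$ epochs, of lengths $n_j=2^{j-1}\le T$.

For a value of $Z$, let $\mu$ be the vector of mean rewards, and define
$$g(I)=v(\mu)-\mu(I),\qquad g_j(I)=v(a_j)-a_j(I),$$
$$\Delta_j=\max_{I\in\mathcal S}\Big[\sum_{i\in I}|a_j(i)-\mu(i)|-\tfrac14g(I)\Big]\in[0,2k].$$
Every $I$ satisfies $|a_j(I)-\mu(I)|\le g(I)/4+\Delta_j$. It follows that $|v(a_j)-v(\mu)|\le\Delta_j$, and then that
$$|g_j(I)-g(I)|\le\tfrac14g(I)+2\Delta_j.\tag{10}$$
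In a round $t$ of epoch $j$, evaluating at $Z_t$ gives
$$v(a_j)\le v(a_j+16w_t)\le\hat r_t(I_t)\le a_j(I_t)+16\Lambda W_t.\tag{11}$$

**Final widths.** Let $\bar w_j$ be the width function at the end of epoch $j$. Draw $Z$ independently of the whole run, and put $\Gamma_j=v(a_j+16\bar w_j)-v(a_j)$ at this $Z$.

For each round $t$ of the epoch, $\bar w_j\le w_t$. The pair of functions $(a_j,w_t)$ is independent of both $Z$ and $Z_t$. Hence (11) gives $\mathbb E\Gamma_j\le16\Lambda\,\mathbb EW_t$, and Lemma 10 yields
$$n_j\,\mathbb E\Gamma_j\le16\Lambda B.\tag{12}$$

**Estimation error.** Condition on the earlier epochs, on $Z$, and on all $(Z_t,\xi_t)$ of epoch $j$. This fixes every action of the epoch and its final matrix $V$. The noises remain conditionally sub-Gaussian, because later features and perturbations are independent of them. For a fixed $x$,
$$x^\top(\hat\theta_{j+1}-\theta^*)=x^\top V^{-1}\sum_t\sum_{i\in I_t}\eta_t(i)x_t(i)-\lambda x^\top V^{-1}\theta^*.$$
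The first term is $\|x\|_{V^{-1}}$-sub-Gaussian. The second has absolute value at most $\sqrt\lambda S\|x\|_{V^{-1}}=\|x\|_{V^{-1}}$. By the choice of $\alpha$ and by clipping, with probability at least $1-1/T$, all $N$ arms of $Z$ satisfy $|a_{j+1}(i)-\mu(i)|\le2\bar w_j(i)$.

On this event, the definition of $\Gamma_j$ and (10) give, for every $I$,
$$\sum_{i\in I}|a_{j+1}(i)-\mu(i)|\le\frac{g_j(I)+\Gamma_j}8\le\frac5{32}g(I)+\frac{\Delta_j}4+\frac{\Gamma_j}8 .$$
Therefore $\mathbb E\Delta_{j+1}\le\mathbb E\Delta_j/4+\mathbb E\Gamma_j/8+2k/T$. Multiplying by $n_{j+1}=2n_j\le T$ and using (12), we get
$$n_{j+1}\mathbb E\Delta_{j+1}\le\tfrac12n_j\mathbb E\Delta_j+4\Lambda B+2k .$$
Since $\Delta_1\le2k$, induction gives $n_j\mathbb E\Delta_j\le8\Lambda B+4k$ for every epoch.

**Regret.** By (11), $g_j(I_t)\le16\Lambda W_t$. By (10), the regret of round $t$ is then at most $\frac43(16\Lambda W_t+2\Delta_j)$, with $\Delta_j$ evaluated at $Z_t$. As $Z_t$ is independent of $a_j$, this $\Delta_j$ has the same mean as above.

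Each epoch thus has expected regret $O(\Lambda B+k)$, and $R(T)=O(\ell^2B+\ell k)$. The two cases of Lemma 10 give the two theorems. ∎

### E. Proof of Theorem 3

**First instance.** Let $q=\min\{d,\lfloor m/k\rfloor\}\ge2$. Take $q$ disjoint super arms of size $k$, and give every arm of the $j$-th one the feature $e_j$. Since $N=qk\le m$, this family has $(m,0)$-duals.

Let the rewards be noiseless, with $\theta^*=e_J$ for a uniform $J\in[q]$. All observations are zero until super arm $J$ is played. It is therefore played by round $t$ with probability at most $t/q$. The expected regret is at least
$$k\sum_{t\le\min\{T,q\}}\Big(1-\frac tq\Big)\ge\frac k4\min\{T,q\}\ge\frac18\min\{kT,m,dk\}.\tag{13}$$

**Second instance.** Let $q=\min\{d,kT+1\}$. Take $k$ groups, each containing $q$ arms with features $e_1,\dots,e_q$. A super arm contains one arm from each group. This family has $(2k,0)$-duals by Proposition 2(a).

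With unit Gaussian noise, any learner is in particular an algorithm for a $q$-armed bandit with $kT$ pulls. Lemma 4 gives regret $\Omega(\min\{kT,\sqrt{dkT}\})$.

The larger of the two bounds is at least half their sum, which proves the theorem. ∎

Both instances are families of paths in acyclic networks. The second is also an assignment problem, and its first round costs at least $k/2$ for one of $\theta^*\in\{e_1,e_2\}$. The rates stated in Section I for paths and assignments are therefore tight within those classes when $kT\ge d$.

### F. Proof of Proposition 1

**(a)** Take $d$ clusters of $16d^2k$ arms each. Cluster $j$ has the feature $s_je_j$, where $s_j=1-(j-1)/(2d)>1/2$.

For perturbed C²UCB with any $c\ge0$, let $\theta^*=e_d$. Suppose that before round $t\le d-1$, only clusters with index below $t$ have been played. Then $\hat\theta_t=0$, and an arm of cluster $j\ge t$ has score $(1+\tilde c)\alpha_ts_j/\sqrt\lambda$.

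An arm of cluster $t$ beats all arms of later clusters if $1+\tilde c>(1+c)(1-1/(2d))$. This has probability at least $1/(2d)$, so the number of such arms is binomial with mean at least $8dk$. By Chebyshev's inequality, it is below $k$ with probability at most $1/(2d)$.

By induction and a union bound, with probability at least $1/2$, cluster $d$ is not played in the first $d-1$ rounds. The regret is at least $\frac k4\min\{T,d-1\}\ge\frac k8\min\{T,d\}$.

Round-wise TS almost surely plays a single cluster in each round. With $\theta^*=e_J$ for a uniform $J\in[d]$, the argument for (13) gives regret at least $\frac k8\min\{T,d\}$.

**(b)** Take two disjoint super arms of size $k$, whose arms have features 1 and 0, respectively. Let $\theta^*=1/\sqrt k$ and $S=1$, with unit Gaussian noise. For any fixed confidence level, the prescribed parameters satisfy $v_t^2=O(\log k)$.

With probability $1/2$, the first super arm is played in round 1. Its total reward has law $\mathcal N(\sqrt k,k)$, so it is at most $-\sqrt k$ with probability greater than $0.022$.

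From then on, until that super arm is played again, its total score is Gaussian with mean at most $-\sqrt k/2$ and variance at most $v_t^2$. The other super arm scores 0. The probability that the first is ever played again is therefore at most $k^2e^{-\Omega(k/\log k)}=o(1)$. Each round without it costs $\sqrt k$. ∎

### G. Proof of Proposition 2

**(a)** Let $I$ be optimal for $c$. LP duality gives $\pi,s\ge0$ such that $y=A^\top\pi+s\ge c$ and $\beta^\top\pi+\sum_is(i)=v(c)$. Weak duality gives $v(y)\le v(c)$.

By complementary slackness, $y$ lies in the span of the rows tight at $I$ and the unit vectors of the arms in $I$. This subspace has dimension at most $k+r$. It is determined by $I$, and $|\mathcal S|\le(N+1)^k$.

**(b)** First consider one matroid. Let $i_1,\dots,i_p$, with $p\le k$, be the elements chosen by the greedy algorithm among those of positive weight. Define $y$ to be:

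- $\|c\|_\infty$ on the loops;
- $c(i_j)$ on $\operatorname{span}(i_1,\dots,i_j)\setminus\operatorname{span}(i_1,\dots,i_{j-1})$;
- $0$ elsewhere.

Then $y\ge c$. The same sequence is a greedy run for $y$, so $v(y)=v(c)$. The sequence determines a subspace of dimension at most $k+1$ containing $y$, and there are at most $(N+1)^k$ sequences.

Now let $v_1,v_2$ be the value functions of the two matroids. Edmonds' matroid intersection theorem and LP duality give a splitting $c=c^1+c^2$ with $v(c)=v_1(c^1)+v_2(c^2)$ [23, Chapter 41]. Let $y^1,y^2$ be the corresponding price vectors. Then $y^1+y^2\ge c$ and $v(y^1+y^2)\le v_1(y^1)+v_2(y^2)=v(c)$. The pairwise sums of the subspaces give $(2k+2,0)$-duals.

**(c)** Edmonds' matching LP has an optimal dual with vertex variables $\pi_u\ge0$ and odd-set variables $\zeta_U\ge0$, $|U|\ge3$, such that the support of $\zeta$ is laminar [23, Chapters 25–26]. Put
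$$y(e)=\sum_{u\in e}\pi_u+\sum_{U\supseteq e}\zeta_U .$$
Then $y\ge c$ and $v(y)\le v(c)$.

Fix an optimal matching. By complementary slackness, $\pi$ is supported on matched vertices. Each $U$ with $\zeta_U>0$ contains $(|U|-1)/2\ge1$ matching edges, and hence at most one unmatched vertex. The maximal such sets are disjoint. So at most $3k$ vertices are involved and, by laminarity, at most $3k$ sets.

These vertices can be listed so that every set is an interval. There are $(N+1)^{O(k)}$ choices of the list and the intervals, and each determines a subspace of dimension at most $6k$.

**(d)** Let $k'$ be the maximum cardinality, and let $v'$ be the value function of the subfamily. For large $M$, we have $v(c+M\mathbf 1)=v'(c)+Mk'$. Then $y=y[c+M\mathbf 1]-M\mathbf 1$ satisfies $y\ge c$ and $v'(y)\le v'(c)$. It suffices to add the vector $\mathbf 1$ to each subspace.

**(e)** Consider the LP over $z\ge0$ with the group constraints, the $r$ budgets, and $\sum_iz(i)\le k$. Let $z$ be an optimal vertex, with $u$ tight groups. Then $u\le k$, and $z$ has at most $u+r+1$ positive coordinates.

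For each group, take its number of positive coordinates and subtract 1 if the group is tight. This quantity is nonnegative, and it is at least 1 if $z$ is fractional on the group. So at most $r+1$ groups are fractional. Setting $z$ to zero on them gives a super arm and loses at most $(r+1)\|c\|_\infty$.

An optimal dual solution yields $y\ge c$ with $v(y)\le c^\top z\le v(c)+(r+1)\|c\|_\infty$. By complementary slackness, $y$ lies in the span of the budget rows, the vector $\mathbf 1$, and the indicators of the tight groups. There are at most $(N+1)^k$ such subspaces, each of dimension at most $k+r+1$. ∎
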